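# A short renewal proof of the performance formulas for event-triggered dead-beat control over an erasure channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demirel, Gupta, Quevedo and Johansson gave formulas for the packet reception rate and the average linear-quadratic cost of a threshold-triggered, packetized dead-beat controller. Their model has Gaussian white noise, a finite time-out, and acknowledged transmissions that are erased independently with probability $p<1$. The cost formula requires $p\lambda_{\max}(A)^2<1$, where $\lambda_{\max}(A)$ is the spectral radius of the plant matrix. We give a short proof of both formulas for plants of any order. It uses the strong law of large numbers and the geometric law of the number of lost packets, and needs no Markov chain or invariant distribution. The limits hold almost surely and in the mean. We also correct the accompanying formula for the rate of attempted transmissions.

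**Keywords:** Event-triggered control; Dead-beat control; Packet loss; Renewal theory; Networked control

## I. Introduction

An event-triggered controller saves transmissions by staying silent while the state is small. To choose its threshold, one needs to know both how often it transmits and what the silence costs. These quantities are hard to compute, because the transmission times depend on the state and the threshold makes the state non-Gaussian. Demirel, Gupta, Quevedo and Johansson [1] computed both for packetized dead-beat control over an erasure channel. This paper gives a shorter route to their result.

### A. Related Work

The proof in [1] models the protocol by a Markov chain, which has infinitely many states when packets can be lost. It verifies the Markov property and positive recurrence, solves for the invariant distribution, computes the second moment of the plant state in every state of the chain, and sums the resulting series. This is carried out for scalar plants, first without and then with losses. The higher-order theorems are proved by reference to the scalar arguments. Demirel et al. [2] later used a Markov chain of the same kind for a randomized trigger. Zhang et al. [3] obtained the communication rate of a scalar threshold scheme from a recursion.

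Computing an average cost over one cycle is a classical method [4]. In event-triggered control, it underlies the analysis of impulse control of integrators by Åström and Bernhardsson [5] and, with packet losses, by Rabi and Johansson [6]. The closest use of it is by Chakravorty and Mahajan [7], [8]. They express the performance of threshold policies for remote estimation of a scalar source as the expected cost of a cycle divided by its expected length. In their setting, a reception resets the error at once. Here the reset takes several steps, and the noise entering during those steps affects two consecutive cycles. Such one-dependent cycles are also a known device [9]. The use of the dead-beat law as a reset is due to [1], which itself describes its approach as based on a Markov renewal process.

### B. Main contributions of the paper

We prove the reception-rate and cost formulas of [1] directly in their most general form, for a plant of arbitrary order and a lossy channel (Theorems 16 and 17 there). The assumptions are those of [1] and are listed in Section II. The scalar and lossless cases follow by substitution.

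The simplification comes from expressing all costs after the first transmission attempt through one random vector, the state $y$ at which a packet finally gets through. The number $G$ of lost packets is geometric, so

$$
\mathbf P[G=g]=(1-p)\,p^g,\qquad \mathbf P[G>g]=p\cdot p^g. \tag{1}
$$

These two weights give the second moment of $y$. Their constant ratio shows that the expected cost of all failed attempts is $p/(1-p)$ times the expected state cost at $y$. The cost formula is then a sum of three terms, one for each phase of a cycle.

One formula of [1], for the rate of *attempted* transmissions, does not hold as printed when $p>0$. Theorem 2 gives the correct value. All comparisons and theorem numbers refer to the January 2015 version of [1].

### C. Outline of the paper

Section II describes the control loop. Section III states the results for systems of arbitrary order, and Section IV specializes them. Section V works an example and Section VI concludes. The proofs are in the Appendix.

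### D. Notation

We write $\mathbb N_0=\{0,1,\dots\}$ and $|x|_D^2=x^\intercal Dx$ for a positive semi-definite matrix $D$. The spectral radius of $A$ is $\lambda_{\max}(A)$. Empty sums are zero and $0^0=1$. A conditional moment given an event of probability zero is set to zero. When $p\lambda_{\max}(A)^2<1$, the series

$$
\Lambda(D)=\sum_{l\ge0}p^l(A^\intercal)^lDA^l
$$

converges and solves the Lyapunov equation $X=pA^\intercal XA+D$. In [1], this matrix is written $\mathtt{lyap}(\sqrt p\,A^\intercal,D)$, and $p$ is written $p_\ell$.

## II. Problem formulation

### A. Process model

The plant is

$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad k\in\mathbb N_0.
$$

The noise vectors $w_k$ are independent with law $\mathcal N(0,\Sigma_w)$, where $\Sigma_w$ may be singular. The initial state is independent of the noise and has a finite second moment.

### B. Communication channel

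A packet sent at time $k$ reaches the actuator if $\theta_k=1$ and is lost if $\theta_k=0$. The $\theta_k$ are independent of one another, of $x_0$ and of the noise, with $\mathbf P[\theta_k=0]=p\in[0,1)$. Acknowledgements tell the controller the outcome of each attempt.

### C. Controller design and performance criterion

Fix a threshold $\epsilon>0$, a time-out $T\in\mathbb N_0$, and a dead-beat gain $K$. Thus $A_c=A+BK$ satisfies $A_c^\nu=0$ for some $\nu\ge1$.

The loop runs in cycles $h=0,1,\dots$. Cycle $h$ starts at time $s_h$ with an empty actuator buffer, where $s_0=0$. It has three phases.

1. **Waiting.** The controller is silent until the first time $s_h+i$ at which $\|x_{s_h+i}\|_\infty>\epsilon$ or $i=T$.
2. **Retrying.** From that time on, it sends the packet $(KA_c^jx_k)_{0\le j<\nu}$ at every step $k$, whatever the size of the state, until one arrives. Call the arrival time $t_h$.
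3. **Playback.** The actuator applies $u_{t_h+j}=KA_c^jx_{t_h}$ for $0\le j<\nu$, and no further packet is sent. The next cycle starts at $s_{h+1}=t_h+\nu$.

For $s_h\le k<t_h$, the input is zero. The time-out is counted from the moment the buffer is empty, as in the Markov chains and formulas of [1].

Given positive semi-definite $Q_x,Q_u$ and $\rho\ge0$, the performance criterion is

$$
J_\infty=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\Big(|x_k|_{Q_x}^2+\rho|u_k|_{Q_u}^2\Big).
$$

### D. Discussion

During playback, induction on $j$ gives

$$
x_{t_h+j}=A_c^jx_{t_h}+\sum_{l=0}^{j-1}A^lw_{t_h+j-1-l},\qquad 0\le j\le\nu. \tag{2}
$$

The first term vanishes at $j=\nu$. Every cycle after cycle $0$ therefore starts from a state that consists only of noise received since the last packet.

## III. Event-triggered control of systems of arbitrary order

### A. The law of a cycle

Consider the uncontrolled sequence

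$$
\delta_0\sim\mathcal N\Big(0,\sum_{l=0}^{\nu-1}A^l\Sigma_w(A^\intercal)^l\Big),\qquad \delta_{i+1}=A\delta_i+v_i, \tag{3}
$$

where the $v_i\sim\mathcal N(0,\Sigma_w)$ are independent of one another and of $\delta_0$. Let $\tau$ be the first $i$ with $\|\delta_i\|_\infty>\epsilon$ or $i=T$. For $0\le i\le T$, define

$$
\mathcal F_i=\{\tau\ge i\}=\bigcap_{j<i}\{\|\delta_j\|_\infty\le\epsilon\},\qquad
q_i=\mathbf P[\mathcal F_i],\qquad p_i=\mathbf P[\tau=i\mid\mathcal F_i].
$$

Each $q_i$ is the probability that a centered Gaussian vector lies in a box around the origin, so it is positive. We have $p_i=1-q_{i+1}/q_i$ for $i<T$ and $p_T=1$. Hence

$$
q_i=\prod_{j<i}(1-p_j),\qquad \mathbf P[\tau=i]=q_ip_i,\qquad \mathbf E[\tau]=\sum_{i=1}^Tq_i.
$$

Set $\Sigma_{-1}=0$ and

$$
\Sigma_i=\mathbf E[\delta_i\delta_i^\intercal\mid\mathcal F_{i+1}]\quad(0\le i<T),\qquad
\Sigma_i^c=\mathbf E[\delta_i\delta_i^\intercal\mid\tau=i]\quad(0\le i\le T).
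$$

Changing the sign of the whole sequence $(\delta_i)$ preserves both its law and $\tau$, so the corresponding conditional means are zero. These matrices are therefore the truncated covariances of [1]. In particular, $\Sigma_T^c=A\Sigma_{T-1}A^\intercal+\Sigma_w$ when $T\ge1$.

**Lemma 1 (Cycles).**

(a) The vectors $\delta_0=x_{s_1}$ and $v_i=w_{s_1+i}$, $i\ge0$, have the joint law specified in (3). The number $G$ of packets lost in cycle $1$ is independent of them and has law (1).

(b) Let $c_k\ge0$ be a fixed measurable function of $x_k$, $u_k$, and the indicators of an attempt and of a reception at time $k$. Let $C_h$ be the sum of $c_k$ over cycle $h$. Then, almost surely,

$$
\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}c_k=\frac{\mathbf E[C_1]}{\mathbf E[\tau+G+\nu]}\in[0,\infty].
$$

If $\mathbf E[C_0]$ and $\mathbf E[C_1]$ are finite, the convergence also holds in $L^1$.

From now on, $\delta_i$, $\tau$ and $G$ refer to cycle $1$. That cycle has length $\tau+G+\nu$, and $x_{s_1+i}=\delta_i$ for $0\le i\le\tau+G$.

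### B. Control over lossy channel

**Theorem 2 (Communication rate).** In the setting of Section II, the long-run number of receptions per time step is

$$
\pi=\frac1{\nu+\mathbf E[\tau]+\frac p{1-p}}
=\Bigg[\sum_{i=0}^Tq_i\Big(1+(\nu-1)p_i+\frac{p\,p_i}{1-p}\Big)\Bigg]^{-1}. \tag{4}
$$

The long-run number of attempts per time step is $\pi/(1-p)$. Both limits hold almost surely and in $L^1$.

**Remark 3.** Formula (4) is the reception rate of [1]. For the attempt rate, Theorems 8 and 16 of [1] give (4) with $p$ replaced by zero, that is, $1/(\nu+\mathbf E[\tau])$. Theorem 2 gives instead

$$
\frac{\pi}{1-p}=\frac1{(1-p)(\nu+\mathbf E[\tau])+p}.
$$

This is strictly larger whenever $p>0$ and $\nu+\mathbf E[\tau]>1$. The printed expression equals $\pi/\big(1-\frac{p\pi}{1-p}\big)$. It is thus the reception rate after the steps spent on failed attempts are removed from the clock.

To compute the cost, let $y=x_{t_1}=\delta_{\tau+G}$ be the state at the reception, and put

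$$
M_i=(1-p)\Sigma_i^c+p\Sigma_w.
$$

**Lemma 4 (State at reception).** Suppose that $p\lambda_{\max}(A)^2<1$ and $\mathbf P[\tau=i]>0$. For every positive semi-definite $D$,

$$
\mathbf E\big[|y|_D^2\;\big|\;\tau=i\big]=\operatorname{Tr}\big(\Lambda(D)M_i\big).
$$

Write $\widetilde Q=Q_x+\rho K^\intercal Q_uK$ and $R_j=(A_c^\intercal)^j\widetilde QA_c^j$. The next result is Theorem 17 of [1].

**Theorem 5 (Control performance).** In the setting of Section II, suppose that $p\lambda_{\max}(A)^2<1$. Then the limit defining $J_\infty$ exists almost surely and in $L^1$, and

$$
J_\infty=\pi\sum_{i=0}^Tq_i\Bigg[\operatorname{Tr}(Q_x\Sigma_{i-1})+p_i\Bigg(\sum_{j=0}^{\nu-1}X_{ij}+\frac{p\,Y_i}{1-p}+Z\Bigg)\Bigg], \tag{5}
$$

where

$$
X_{ij}=\operatorname{Tr}\big(\Lambda(R_j)M_i\big),\qquad
Y_i=\operatorname{Tr}\big(\Lambda(Q_x)M_i\big),\qquad
Z=\sum_{j=0}^{\nu-2}\sum_{l=0}^{j}\operatorname{Tr}\big((A^\intercal)^lQ_xA^l\Sigma_w\big).
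$$

**Remark 6.** Since $\Lambda$ is linear, one Lyapunov equation can replace the $\nu+1$ equations in (5). With $R=\sum_{j<\nu}R_j$ and $P=\Lambda\big(pQ_x+(1-p)R\big)$,

$$
\sum_{j=0}^{\nu-1}X_{ij}+\frac{p\,Y_i}{1-p}=\operatorname{Tr}\Big(P\Big(\Sigma_i^c+\frac{p}{1-p}\Sigma_w\Big)\Big). \tag{6}
$$

## IV. Perfect channels and first-order systems

### A. Control over perfect channel

If $p=0$, then $\Lambda(D)=D$ and $M_i=\Sigma_i^c$. For every $A$, we obtain $\pi=1/(\nu+\mathbf E[\tau])$ and

$$
J_\infty=\pi\sum_{i=0}^Tq_i\Big[\operatorname{Tr}(Q_x\Sigma_{i-1})+p_i\big(\operatorname{Tr}(R\Sigma_i^c)+Z\big)\Big]. \tag{7}
$$

These are Theorems 14 and 15 of [1], once the misprint $\Sigma_0^c$ in the definition of $X_i$ there is read as $\Sigma_i^c$.

### B. First-order systems

Let $A=a$, $B=b\ne0$, $K=-a/b$ and $\Sigma_w=\sigma_w^2$. Then $\nu=1$, $Z=0$ and $R=\widetilde Q$. For $pa^2<1$, equations (5) and (6) give

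$$
J_\infty=\pi\sum_{i=0}^Tq_i\Big[Q_x\Sigma_{i-1}+p_iP\Big(\Sigma_i^c+\frac{p\sigma_w^2}{1-p}\Big)\Big],
\qquad P=\frac{(1-p)\widetilde Q+pQ_x}{1-pa^2}. \tag{8}
$$

This is Theorem 10 of [1]. Setting $p=0$ gives Theorem 4 of [1], with the factors $p_i$ that appear in its proof but are missing from its statement.

## V. Numerical Example

Take the scalar plant of [1], with $a=1.6$, $b=1$, $\sigma_w^2=1.44$, $Q_x=1$ and $\rho=0$. Choose $\epsilon=1.2$, $T=1$ and $p=0.2$, so that only one-dimensional Gaussian integrals are needed. They give $q_1\approx0.6827$ and $q_1\Sigma_0\approx0.2862$, and

$$
p_0\Sigma_0^c+q_1\Sigma_1^c=(\sigma_w^2-q_1\Sigma_0)+q_1(a^2\Sigma_0+\sigma_w^2)\approx2.8695.
$$

Since $P=1/0.488$, formulas (4) and (8) yield

$$
\pi\approx0.5174,\qquad J_\infty\approx0.5174\Big(0.2862+\frac{2.8695+0.36}{0.488}\Big)\approx3.57.
$$

The attempt rate is $\pi/0.8\approx0.647$. The expression discussed in Remark 3 gives $0.594$, which is too small to produce $0.517$ receptions per step on a channel that delivers $80\%$ of the packets.

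## VI. Conclusions

Under the assumptions of Section II and the condition $p\lambda_{\max}(A)^2<1$, the cost formula of [1] is the expected cost of waiting, retrying and playback, divided by the expected length of a cycle. The dead-beat reset makes non-adjacent cycles independent, and the geometric law reduces retrying and playback to the second moment of one vector. The calculation is the same for every plant order, with or without packet loss.

## VII. Appendix

We use the strong law of large numbers in the following form [10, Ch. 2]: the averages of independent, identically distributed (i.i.d.) non-negative random variables converge almost surely to their mean, finite or not.

*Proof of Lemma 1:* The pairs $\omega_k=(w_k,\theta_{k+1})$ are i.i.d. Each $t_h$ is a stopping time for the filtration $\mathcal H_k=\sigma(x_0,\theta_0,\omega_0,\dots,\omega_{k-1})$. It is almost surely finite, because waiting lasts at most $T$ steps and $\theta_k=1$ infinitely often. Conditioning on the value of $t_h$ shows that $\omega^{(h)}=(\omega_{t_h+k})_{k\ge0}$ is a copy of $(\omega_k)_{k\ge0}$ that is independent of $\mathcal H_{t_h}$.

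By (2) and $A_c^\nu=0$,

$$
x_{s_{h+1}}=\sum_{l=0}^{\nu-1}A^lw_{t_h+\nu-1-l}.
$$

Hence all of cycle $h+1$ is a function of $\omega^{(h)}$, and this function does not depend on $h$.

(a) The last display with $h=0$ gives the law of $\delta_0,v_0,v_1,\dots$. These vectors determine $\tau$ and are independent of the channel variables in $\omega^{(0)}$. Given them, $G$ is the number of initial zeros in the i.i.d. sequence $\theta_{s_1+\tau},\theta_{s_1+\tau+1},\dots$. It therefore has law (1), whatever their values.

(b) Cycles $1,2,\dots$ are identically distributed. Cycles $0,\dots,h-1$ end before $t_h$, so they are independent of cycle $h+1$. Thus $C_1,C_3,\dots$ are i.i.d., and so are $C_2,C_4,\dots$. The same holds for the cycle lengths. The strong law, applied to each parity, gives almost surely

$$
\frac{C_0+\dots+C_{h-1}}h\to\mathbf E[C_1],\qquad \frac{s_h}h\to\mathbf E[\tau+G+\nu]\in[1,\infty).
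$$

For $h\ge1$ and $s_h\le N<s_{h+1}$,

$$
\frac{C_0+\dots+C_{h-1}}{s_{h+1}}\le\frac1N\sum_{k<N}c_k\le\frac{C_0+\dots+C_h}{s_h},
$$

which proves the almost sure limit.

Since $s_N\ge N$, the middle term is also at most $(C_0+\dots+C_{N-1})/N$. If $C_0$ and $C_1$ are integrable, then the family $(C_h)$ is uniformly integrable, and so are its averages. This gives convergence in $L^1$. ∎

*Proof of Theorem 2:* Every cycle contains one reception and on average $1+\mathbf E[G]=1/(1-p)$ attempts. The mean length of cycle $1$ is $\nu+\mathbf E[\tau]+p/(1-p)$. Lemma 1(b) now gives both rates. The second form of (4) follows from $\sum_{i=0}^Tq_i=1+\mathbf E[\tau]$ and $\sum_{i=0}^Tq_ip_i=1$. ∎

*Proof of Lemma 4:* On the event $\{\tau=i,\,G=g\}$,

$$
y=A^g\delta_i+\sum_{l<g}A^lv_{i+g-1-l}.
$$

The centered vectors $v_i,v_{i+1},\dots$ are independent of $(\delta_0,\dots,\delta_i,G)$, which determines this event. Also, $G$ is independent of $(\tau,\delta_i)$. The conditional second moment of $y$ on this event is therefore

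$$
A^g\Sigma_i^c(A^\intercal)^g+\sum_{l<g}A^l\Sigma_w(A^\intercal)^l.
$$

Average over $g$. The matrix $A^l\Sigma_i^c(A^\intercal)^l$ receives weight $\mathbf P[G=l]$, and $A^l\Sigma_w(A^\intercal)^l$ receives weight $\mathbf P[G>l]$. By (1),

$$
\mathbf E[yy^\intercal\mid\tau=i]=\sum_{l\ge0}p^lA^lM_i(A^\intercal)^l.
$$

Multiply by $D$ and take the trace. ∎

*Proof of Theorem 5:* Let $c_k=|x_k|_{Q_x}^2+\rho|u_k|_{Q_u}^2$. We compute $\mathbf E[C_1]$ phase by phase. All terms are non-negative, so sums and expectations may be exchanged.

*Waiting.* The input is zero, and the cost $|\delta_{i-1}|_{Q_x}^2$ is paid in this phase exactly when $\tau\ge i$. The expected cost is

$$
\sum_{i=1}^Tq_i\operatorname{Tr}(Q_x\Sigma_{i-1}).
$$

*Retrying.* The input is zero, and the cost $|\delta_{\tau+g}|_{Q_x}^2$ is paid in this phase exactly when $G>g$. By the independence of $G$ and by (1), the expected cost is

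$$
\sum_{g\ge0}\mathbf P[G>g]\,\mathbf E|\delta_{\tau+g}|_{Q_x}^2
=\frac p{1-p}\sum_{g\ge0}\mathbf P[G=g]\,\mathbf E|\delta_{\tau+g}|_{Q_x}^2
=\frac p{1-p}\,\mathbf E|y|_{Q_x}^2.
$$

*Playback.* At step $j$ the input is $KA_c^jy$. By (2), the state is $A_c^jy$ plus centered noise that is independent of $y$. The expected cost is

$$
\sum_{j=0}^{\nu-1}\Big(\mathbf E|y|_{R_j}^2+\sum_{l<j}\operatorname{Tr}\big((A^\intercal)^lQ_xA^l\Sigma_w\big)\Big)
=\sum_{j=0}^{\nu-1}\mathbf E|y|_{R_j}^2+Z.
$$

Lemma 4 gives $\mathbf E|y|_{Q_x}^2=\sum_iq_ip_iY_i$ and $\mathbf E|y|_{R_j}^2=\sum_iq_ip_iX_{ij}$. Since $\sum_iq_ip_i=1$, the three phases add up to the finite sum that multiplies $\pi$ in (5).

This calculation, including Lemma 4, uses nothing about the law of $\delta_0$ except its finite second moment. With $x_0$ in place of $\delta_0$, it also shows that $\mathbf E[C_0]<\infty$. Lemma 1(b) therefore gives $J_\infty=\pi\,\mathbf E[C_1]$ almost surely and in $L^1$, which is (5). ∎
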